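# Efficient Estimation of General Treatment Models by a Single Set of Weights: How Many Outcomes Must the Weights See?

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical balancing weights are computed without the outcomes and can be reused for many treatment effects. Debiased neural network weights give up both properties to gain rate double robustness. We determine how much of this sacrifice is necessary. Let the stabilized weighting function and the outcome regressions lie in classes whose entropies give learning rates $N^{-\zeta_\pi}$ and $N^{-\zeta_\mu}$. Let the weights use all $N$ treatments and covariates, but only $m$ outcomes. We find the minimax risk over neural network classes for every $m$, up to logarithms. Outcome-free weights are not rate doubly robust: if $\zeta_\mu<1/4$, they miss the $\sqrt N$ rate by a polynomial factor, however close $\zeta_\pi$ is to $1/2$. If $\zeta_\mu<1/4<\zeta_\pi$, then $N^{2-4\zeta_\pi}$ outcomes are necessary and sufficient, up to logarithms. With this vanishing fraction of the outcomes, one set of positive weights is efficient simultaneously for average, quantile and other treatment effects. The treatment may be discrete, continuous or mixed, and the outcome regressions need no smoothness.

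## 1 Introduction

Under unconfoundedness (Rosenbaum and Rubin, 1983), treatment effects can be estimated by reweighting an observational sample. The weights of Hirano et al. (2003), Chan et al. (2016) and Ai et al. (2021) have two practical virtues. They use treatments and covariates alone, so a study can be designed before its outcomes are seen (Rubin, 2008). They are also efficient for many parameters at once. However, their theory rests on linear sieves and needs smoothness that grows with the number of covariates.

Machine learning relaxes this requirement. Double machine learning (Chernozhukov et al., 2018) is $\sqrt N$-consistent when its two nuisance rates satisfy $\zeta_\pi+\zeta_\mu>1/2$. Wu et al. (2025), the starting point of this paper, obtain such rate double robustness for general treatment models by weighting alone. They calibrate neural network weights against a fitted regression of the score. Their weights therefore use a fixed fraction of the outcomes and are recomputed for each loss.

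Several earlier results are closely related. Hirshberg and Wager (2021) obtain efficiency by balancing a Donsker class of regressions. Chan and Yam (2014) calibrate one set of weights to finitely many outcome models. For approximately sparse partially linear models, Bradic et al. (2019) show that $\sqrt N$ estimation is possible exactly when one nuisance is sufficiently sparse. Wang and Shah (2024) allow a complex outcome regression under a sparse logistic propensity score. Gu et al. (2026) and Gu (2026) improve on the product rate for black-box learners. These last four papers place no limit on the use of outcomes. Heller et al. (2009) and Aikens et al. (2020) propose revealing a pilot sample of outcomes at the design stage.

To our knowledge, it has remained open whether outcome-free weights can be rate doubly robust and, if not, how large a pilot must be. Our first contribution is the minimax risk for every pilot size. It gives the following answer, up to logarithms.

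| Nuisance rates | Outcomes needed for the $\sqrt N$ rate |
|---|---|
| $\zeta_\mu>1/4$ | none |
| $\zeta_\mu<1/4<\zeta_\pi$ | $N^{2-4\zeta_\pi}$ |
| $\zeta_\mu,\zeta_\pi<1/4$ | no estimator attains it |

The first and last rows parallel Hirshberg and Wager (2021) and Bradic et al. (2019). The main new results are the middle row and the full dependence on $m$. The lower bound covers signed weights, matching and weighted U-statistics, and it lets the pilot be chosen sequentially.

Our second contribution is a single set of positive weights that is efficient for a whole family of losses at the critical pilot size. It needs no initial estimate of the causal parameter. The construction uses defensive forecasting (Vovk et al., 2005), online-to-batch conversion (as in Gupta et al., 2022), and the idea of making prediction errors orthogonal to candidate weights (Kim et al., 2022). The lower bound combines mixtures in the style of Robins et al. (2009) with bounded independence plus noise (Haramaty et al., 2018).

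Section 2 states the problem and Section 3 constructs the weights. Section 4 gives their large sample properties, and Section 5 gives the lower bounds. Proofs are in the Appendix.

**Notation.** The norm and inner product of $L_2(P)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. A $\delta$-net of a class is a subset within sup-norm distance $\delta$ of every member, and $H(\delta,\cdot)$ is the logarithm of its least size. Covering numbers in $L_2(Q)$ are $\mathsf N(\delta,\cdot,Q)$. The symbol $\lesssim$ hides constants, and $\widetilde O$ also hides powers of $\log N$. We assume the usual measurability of suprema and selections.

## 2 Settings and Objective

Let $T\in\mathbb R$ be the treatment, $X\in\mathbb R^d$ the covariates, $Y^*(t)$ the potential outcome and $Y=Y^*(T)$. Put $Z=(T,X)$. We have $N$ independent copies of $(Z,Y)\sim P$. For a loss $L$ and a dose-response model $g$, the general treatment model defines
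$$\beta^*=\arg\min_\beta\int E\,L\{Y^*(t),g(t;\beta)\}\,dF_T(t).$$

**Assumption 1.** $Y^*(t)\perp T\mid X$ for all $t$.

Let $P_\otimes=F_T\otimes F_X$, and let $\pi_0=dP_\otimes/dP_Z$ be the stabilized weighting function. Fix a conditional law of $Y$ given $Z$. For bounded $h(y,t)$, define
$$\mu_h(z)=E[h(Y,T)\mid Z=z],\qquad \theta_h=E[\pi_0(Z)h(Y,T)]=P_\otimes\mu_h .$$
The parameter $\beta^*$ solves $\theta_h=0$ for the score $h(y,t;\beta)=\partial_\beta L\{y,g(t;\beta)\}$. The efficient influence function of $\theta_h$ in the nonparametric model (see Ai et al., 2021) is
$$\psi_h=\pi_0(Z)\{h(Y,T)-\mu_h(Z)\}+\int\mu_h(T,x)\,dF_X(x)+\int\mu_h(t,X)\,dF_T(t)-2\theta_h .$$

We seek weights that serve a whole class $\mathcal H$ of scores bounded by one. Fix constants $M\ge2$, $C_0,c_0,\gamma\ge0$ and $\alpha>0$.

**Assumption 2.**

(a) $\pi_0$ lies in a known class $\Pi$ of functions with values in $[1/M,M]$, and $H(\delta,\Pi)\le C_0\delta^{-1/\alpha}\log^{c_0}(e/\delta)$ for $\delta\le1$.

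(b) Every $\mu_h$, $h\in\mathcal H$, lies in a known class $\mathcal M$ of functions bounded by one. If $\gamma>0$, then $\mathcal M$ obeys the same entropy bound with $\gamma$ in place of $\alpha$. If $\gamma=0$, then $\mathcal M$ contains all measurable functions bounded by one.

**Assumption 3.**

(a) $\sup_Q\mathsf N(\delta,\mathcal H,Q)\le(M/\delta)^M$ for $\delta\le1$.

(b) There are a known set $\mathcal H_N\subset\mathcal H$ of size at most $N^M$ and functions $0\le\Gamma_{h'}\le2$ with $E\Gamma_{h'}\le1/N$, such that each $h\in\mathcal H$ satisfies $|h-h'|\le\Gamma_{h'}$ for some $h'\in\mathcal H_N$.

Assumption 2 covers Hölder, single-index and neural network classes. It gives the learning exponents
$$\zeta_\pi=\frac{\alpha}{2\alpha+1},\qquad \zeta_\mu=\frac{\gamma}{2\gamma+1}.$$
Assumption 3(a) is the VC-type condition also used by Wu et al. (2025). In 3(b), a grid suffices for scores that are Lipschitz in a compact finite-dimensional parameter. It also suffices for quantile scores if $g$ is Lipschitz in $\beta$ and $Y$ has a bounded density given $T$.

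### 2.1 Problem

A *design with budget $m$* inspects $Z_1,\dots,Z_N$ and reveals at most $m$ outcomes, one at a time. Each choice may depend on everything seen so far and on independent randomization. Let $\mathcal D$ denote all this information.

An estimator has *degree $q$* if it is a sum of terms, each depending on $\mathcal D$ and on at most $q$ unrevealed outcomes. Weighted means and weighted linear least squares have degree one, however the weights are computed from $\mathcal D$. So do matching, subclassification and augmented weighting with a regression trained on the pilot. When $m=N$, every estimator qualifies.

Our objective is the best accuracy available with budget $m$. The answer will be
$$r(N,m)=N^{-1/2}+\sup_{K\ge1}\ \min\Big\{K^{-\alpha},\sqrt{K/N}\Big\}\,\min\Big\{K^{-\gamma},\sqrt{K/m}\Big\},$$
with $K/0=\infty$. The first minimum is the largest perturbation of $\pi_0$ of complexity $K$ that can stay hidden from $N$ treatments. The second is the corresponding quantity for the regression and $m$ outcomes.

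Put $K_\pi=N^{1/(2\alpha+1)}$ and $K_\mu=m^{1/(2\gamma+1)}$. Maximizing this piecewise power function of $K$ gives Table 1.

| Regime | Order of $r(N,m)$ | Maximizing $K$ |
|---|---|---|
| (i) $\gamma\ge1/2$ | $N^{-1/2}$ | not needed |
| (ii) $\gamma<1/2$, $K_\mu\le K_\pi$ | $N^{-(\alpha+\gamma)/(2\alpha+1)}$ | $K_\pi$ |
| (iii) $\gamma<1/2\le\alpha$, $K_\mu>K_\pi$ | $N^{-1/2}(1+K_\pi/\sqrt m)$ | $K_\pi$ |
| (iv) $\alpha,\gamma<1/2$, $K_\mu>K_\pi$ | $m^{-(\alpha+\gamma)/(2\gamma+1)}$ | $K_\mu$ |

*Table 1: The four regimes.*

## 3 Estimation Method

Take the first $m\le N/2$ units as the pilot and the other $n=N-m$ as the analysis sample. Let $P_n$ and $\|\cdot\|_n$ be the empirical mean and norm on the analysis sample. On that sample, define
$$U_n\xi=\frac1{n(n-1)}\sum_{i\ne j}\xi(T_i,X_j),\qquad B(f,\xi)=P_n[f\xi]-U_n\xi .$$
Thus $B(f,\xi)$ is the imbalance of the instrument $\xi$ under the weights $f$.

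### 3.1 Initial Estimation

Let $\phi_1,\phi_2,\dots$ list the ReLU networks with rational parameters, clipped to $[-1,1]$. For every $P$, they are $L_2(P)$-dense among functions of $Z$ bounded by one. Define
$$\mathcal F=\Big\{f+\sum_l c_l\phi_l:\ f\in\Pi,\ |c_l|\le2^{-l}/(2M)\Big\}.$$
Its members take values in $[1/(2M),M+1]$. The added series has entropy $O(\log^2(e/\delta))$, so $\mathcal F$ obeys the entropy bound of $\Pi$ with a larger constant.

For $0\le j\le J=\lceil\log_2N\rceil$, put $\delta_j=2^{-j}N^{-\zeta_\pi}$ and $K_j=\delta_j^{-1/\alpha}$, so that $K_0=K_\pi$. Let $\mathcal F_j$ be a minimal $\delta_j$-net of $\mathcal F$. Using the criterion of Wu et al. (2025), let $\hat\pi$ minimize $\hat R(f)=P_nf^2-2U_nf$ over $\mathcal F_0$.

### 3.2 Instruments from the Pilot

A small pilot cannot estimate a rough $\mu_h$ quickly. We use it to build an instrument whose error is nearly orthogonal to differences of candidate weights.

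Let $\mathcal L_j$ consist of all differences of two members of $\mathcal F_j\cup\mathcal F_{j-1}$, where $\mathcal F_{-1}=\emptyset$. Put $\eta_j=\delta_j^{-1}\sqrt{K_j/m}$. We form two lists of functions, with prior masses $p(e)$.

- The *tests* $\mathcal E_1$ are the functions $\eta_j\chi$ clipped to $[-1,1]$, for $\chi\in\mathcal L_j$ and $j\le J$. Each has mass $1/\{3(J+1)|\mathcal L_j|\}$.
- The *predictors* $\mathcal E_2$ are the $\phi_l$, with masses $2^{-l}/3$. If $\gamma>0$, we add a minimal $m^{-\zeta_\mu}$-net of $\mathcal M$, whose members share mass $1/3$ equally.

Let $C_t\subset[-1,1]^{\mathcal H_N}$ be the closed convex hull of the vectors $(h(y,t))_{h\in\mathcal H_N}$ as $y$ varies. Start with $W_0(e,h)=p(e)/|\mathcal H_N|$. For $i=1,\dots,m$ and $z=(t,x)$, let $u_i(z)$ maximize over $u\in C_t$ the strictly concave function
$$\sum_h\Big[\sum_{e\in\mathcal E_1}W_{i-1}(e,h)e(z)u_h-\frac12\sum_{e\in\mathcal E_2}W_{i-1}(e,h)\{e(z)-u_h\}^2\Big].\tag{3.1}$$
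Set $s_{i,e,h}=e$ for tests and $s_{i,e,h}=e-u_{i,h}$ for predictors. Update
$$W_i(e,h)=W_{i-1}(e,h)\Big[1+\tfrac1{16}s_{i,e,h}(Z_i)\{h(Y_i,T_i)-u_{i,h}(Z_i)\}\Big].\tag{3.2}$$
The resulting instrument is $\tilde\mu_h=m^{-1}\sum_iu_{i,h}$.

### 3.3 Full Algorithm

**Algorithm 1.**

1. Compute $\hat\pi$, and put $\epsilon_N=N^{-\zeta_\pi}(\log N)^{c_0+1}$.
2. Choose a set $\Xi$ of instruments. The *blind instruments* are a minimal $K_\pi^{-\gamma}$-net of $\mathcal M$, with $\Xi=\{0\}$ if $\gamma=0$. The *pilot instruments* are $\{\tilde\mu_h:h\in\mathcal H_N\}$.
3. Let $\hat w$ minimize $\max_{\xi\in\Xi}|B(f,\xi)|$, to within $1/N$, over $f\in\mathcal F$ with $\|f-\hat\pi\|_n\le\epsilon_N$.
4. For every score $h$, report $\hat\theta_h=P_n[\hat w(Z)h(Y,T)]$.

**Remark 1.** The algorithm searches nets of known classes, and we do not claim polynomial running time. Wu et al. (2025) allow unbounded scores and learners without entropy bounds. Our results do not cover those cases.

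## 4 Large Sample Properties

### 4.1 Convergence Rates

**Theorem 1.** *Let Assumptions 1–3 hold and $0\le m\le N/2$. Use blind instruments in regimes (i)–(ii) and pilot instruments in regimes (iii)–(iv). Then, uniformly over $m$ and over laws satisfying the assumptions,*
$$E\sup_{h\in\mathcal H}|\hat\theta_h-\theta_h|=\widetilde O\{r(N,m)\}.$$

### 4.2 Asymptotic Distribution

**Theorem 2.** *Let Assumptions 1–3 hold and $m=o(N)$. Suppose that either*

*(a) $\zeta_\mu>1/4$ and blind instruments are used; or*

*(b) $\zeta_\pi>1/4$, pilot instruments are used, and $m\ge N^{2-4\zeta_\pi}(\log N)^C$ for a sufficiently large constant $C$.*

*Then $E\sup_h|\hat\theta_h-\theta_h|\lesssim N^{-1/2}$ uniformly over the laws. At each fixed law,*
$$\sup_{h\in\mathcal H}\Big|\hat\theta_h-\theta_h-\frac1N\sum_{i=1}^N\psi_h(Z_i,Y_i)\Big|=o_P(N^{-1/2}).\tag{4.1}$$

Part (b) allows $\gamma=0$. The condition $\zeta_\pi+\zeta_\mu>1/2$ forces one exponent above $1/4$, so the two parts together cover a strictly larger region of exponents.

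Let $\bar{\mathcal H}$ consist of the pointwise limits of sequences in the absolutely convex hull of $\mathcal H$.

**Corollary 1.** *Under the conditions of Theorem 2, consider any general treatment model whose score coordinates lie in a fixed multiple of $\bar{\mathcal H}$. Suppose that $\beta\mapsto\theta_{h(\cdot;\beta)}$ has a well-separated interior zero $\beta^*$ with invertible derivative $\Sigma_0$, and that the score is $L_2$-continuous at $\beta^*$. If $\hat\theta_{h(\cdot;\hat\beta)}=o_P(N^{-1/2})$, then*
$$\hat\beta-\beta^*=-\frac1N\sum_{i=1}^N\Sigma_0^{-1}\psi_{h(\cdot;\beta^*)}(Z_i,Y_i)+o_P(N^{-1/2}).$$

The same weights thus attain the efficiency bound in all these models. For example, suppose that $T$ has finitely many levels and $Y$ is bounded with a bounded density. Take $\mathcal H=\{1(t=t_0)1(y\le y_0)\}$. Multiples of $\bar{\mathcal H}$ contain all bounded scores that are monotone in $y$. The weights then serve every convex loss $\mathcal L(y-z)$ that meets the regularity conditions, without being told the loss.

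## 5 Lower Bounds

Fix any nondegenerate mean-zero law $F_T$ on $[-1,1]$. Let $X$ be uniform on $[0,1]^d$ and $|Y|\le1$. We take $h(y,t)=ty$ and write $\theta=\theta_h$. Then $\theta/ET^2$ is the least squares slope of the dose-response curve. For $T=\pm1$, the average treatment effect is $2\theta$.

### 5.1 Neural Network Classes

Let $\mathcal N_S$ be the ReLU networks with at most $\log^2(eS)$ hidden layers and at most $S$ nonzero parameters, each bounded by $S$. On $[-1,1]\times[0,1]^d$, define the approximation class (compare Gribonval et al., 2022)
$$\mathcal A^\alpha=\Big\{f:\inf_{f'\in\mathcal N_S}\|f-f'\|_\infty\le MS^{-\alpha}\text{ for all }S\ge1\Big\}.$$
For large $M$, it contains a given Hölder or composition ball whose effective smoothness-to-dimension ratio exceeds $\alpha$ (Schmidt-Hieber, 2020).

Let $\Pi=\{f\in\mathcal A^\alpha:1/M\le f\le M\}$ and $\mathcal M=\{f\in\mathcal A^\gamma:|f|\le1\}$. Parameter counting gives $H(\delta,\mathcal N_S)\lesssim S\log^3(eS/\delta)$ (Suzuki, 2019, Lemma 3). Hence these classes obey Assumption 2 with $c_0=3$. Let $\mathcal P$ consist of the laws above with $\pi_0\in\Pi$ and $\mu_h\in\mathcal M$.

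**Theorem 3.** *Fix $q\ge1$. There are $c,C>0$ such that, for all large $N$ and all $0\le m\le N$, every design with budget $m$ and every estimator of degree $q$ satisfy*
$$\sup_{P\in\mathcal P}P\big\{|\hat\theta-\theta|\ge r(N,m)(\log N)^{-C}\big\}\ge c .$$

Since $r(N,N)\asymp r(N,\lfloor N/2\rfloor)$, Theorems 1 and 3 determine the minimax risk for every budget, up to logarithms. Three consequences follow from Table 1.

1. If $m=0$ and $\gamma<1/2$, the risk is $N^{-(\alpha+\gamma)/(2\alpha+1)}$, which is polynomially larger than $N^{-1/2}$. Yet $\zeta_\pi+\zeta_\mu>1/2$ whenever $\alpha\gamma>1/4$. So no outcome-free weighting is rate doubly robust on these classes.
2. If $\gamma<1/2<\alpha$, then $\sqrt N\,r(N,m)\ge\min\{K_\pi^{1/2-\gamma},K_\pi/\sqrt m\}$. Because $K_\pi^2=N^{2-4\zeta_\pi}$, the pilot in Theorem 2(b) is minimal for uniform $\sqrt N$-consistency, up to logarithms.
3. If $\alpha,\gamma<1/2$, the case $m=N$ excludes uniform $\sqrt N$-consistency for every estimator.

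### 5.2 Single-Index Models

The failure of outcome-free weights also occurs in simple models. Let $T=\pm1$. Let $\mathcal S^\alpha$ consist of the functions $G_t(\omega^\top x)$, where $\omega$ is a unit vector and $G_{\pm1}$ have Hölder-$\alpha$ norm at most $M$. Exponent zero means boundedness only. Use $\mathcal S$ in place of $\mathcal A$ to define $\Pi$, $\mathcal M$ and $\mathcal P$.

**Theorem 4.** *Let $d\ge2$ and $d(1-4\gamma)>2(\alpha+\gamma)$. Every estimator of degree one with budget zero satisfies*
$$\sup_{P\in\mathcal P}E|\hat\theta-\theta|\gtrsim N^{-(2+1/d)(\alpha+\gamma)/(4\alpha+1)},$$
*which is polynomially larger than $N^{-1/2}$.*

For $\gamma=0$ the condition is $d>2\alpha$. This is the range in which the unstructured Hölder problem fails (Robins et al., 2009), so outcome-free weights remain subject to the curse of dimensionality. In contrast, Theorem 2(b) applies in every fixed dimension once $\alpha>1/2$. The product-rate condition and the hypothesis of Theorem 4 hold together for $\alpha=3$, $\gamma=1/10$ and $d=11$.

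## Appendix: Proofs

### A.1 Preliminaries

A U-statistic of order two is an average of means of $\lfloor n/2\rfloor$ independent terms (Hoeffding, 1963). Bernstein's inequality and bounds on expected suprema therefore carry over to it. The statistic $B(\pi_0,\xi)$ has kernel $\pi_0(Z_1)\xi(Z_1)-\xi(T_1,X_2)$, with mean zero and second moment $\lesssim\|\xi\|^2$.

For a uniformly bounded class $\mathcal C$, put $\mathcal I(\rho)=\int_0^\rho\sup_Q\sqrt{1+\log\mathsf N(u,\mathcal C,Q)}\,du$, where $Q$ is finitely supported. The expected supremum of its empirical process is $\lesssim\mathcal I(1)$. It is also $\lesssim\mathcal I(\rho)+\mathcal I(\rho)^2/(\rho^2\sqrt n)$ if all members have norm at most $\rho$ (van der Vaart and Wellner, 1996, Theorem 2.14.1; 2011, Theorem 2.1).

Hence, for classes independent of the analysis sample,
$$E\sup_{\xi\in\mathcal C}|B(\pi_0,\xi)|\lesssim\mathcal I(1)/\sqrt N.\tag{A.1}$$
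If classes $\mathcal C_N$ share an entropy bound with finite integral, then also
$$\sup_{\mathcal C_N}\|\xi\|=o_P(1)\quad\Longrightarrow\quad\sup_{\mathcal C_N}|B(\pi_0,\xi)|=o_P(N^{-1/2}).\tag{A.2}$$
Both statements hold for $U_n\xi-P_\otimes\xi$ as well.

Bernstein's inequality gives $E\max_{h'}P_n\Gamma_{h'}\lesssim\log N/N$. The weights are bounded, so replacing $\mathcal H$ by $\mathcal H_N$ changes $\hat\theta_h-\theta_h$ by at most this order, uniformly in $h$. For $h\in\mathcal H_N$ and $\xi\in\Xi$, we use the identities
$$\hat\theta_h-\theta_h=P_n[\hat w(h-\mu_h)]+(U_n\mu_h-\theta_h)+B(\hat w,\mu_h),\tag{A.3}$$
$$B(\hat w,\mu_h)=B(\hat w,\xi)+P_n[(\hat w-\pi_0)(\mu_h-\xi)]+B(\pi_0,\mu_h-\xi).\tag{A.4}$$

### A.2 Three Lemmas

**Lemma 1.** *With probability $1-O(1/N)$, we have $\|\hat\pi-\pi_0\|_n\le\epsilon_N/2$ and $\|\hat w-\pi_0\|+\|\hat w-\pi_0\|_n\lesssim\epsilon_N$.*

*Proof.* Both $\hat R(f)-\hat R(\pi_0)$ and $\|f-\pi_0\|_n^2$ have mean $\|f-\pi_0\|^2$. Their kernels are bounded, with second moments $\lesssim\|f-\pi_0\|^2$. Apply Bernstein's inequality and a union bound over $\mathcal F_0$. With the stated probability, each differs from its mean by at most
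$$\tfrac12\|f-\pi_0\|^2+C\delta_0^2\log^{c_0}N .$$
Comparing $\hat\pi$ with the net point nearest to $\pi_0$ bounds both norms of $\hat\pi-\pi_0$ by $C\delta_0\log^{c_0/2}N$. The constraint in Algorithm 1 then bounds $\|\hat w-\pi_0\|_n$. Applying the display to the net point nearest to $\hat w$ bounds $\|\hat w-\pi_0\|$. ∎

Write $\Delta_h=\mu_h-\tilde\mu_h$ and $\lambda_e=\log\{N/p(e)\}$.

**Lemma 2.** *With probability at least $1-1/N$, for all $h\in\mathcal H_N$,*
$$\langle e,\Delta_h\rangle\le\|e\|^2+C\lambda_e/m\quad(e\in\mathcal E_1),\qquad\|\Delta_h\|^2\le\|e-\mu_h\|^2+C\lambda_e/m\quad(e\in\mathcal E_2).$$

*Proof.* The vector $(h(Y_i,T_i))_h$ lies in $C_{T_i}$. The first-order condition for (3.1) therefore shows that (3.2) cannot increase $\sum_{e,h}W_i(e,h)$. In particular, $W_m(e,h)\le1$.

Fix $(e,h)$ and write the factor in (3.2) as $1+D_i$, so $|D_i|\le1/4$. Let $E_{i-1}$ denote expectation given the first $i-1$ pilot units. Since $(1+D_i)^{-1}\le1-D_i+\frac43D_i^2$, the variable
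$$\prod_{i\le m}(1+D_i)^{-1}\exp\Big\{\sum_{i\le m}E_{i-1}\big(D_i-\tfrac43D_i^2\big)\Big\}$$
has mean at most one. It is at most $N/W_0(e,h)$ except with probability $W_0(e,h)/N$. These probabilities sum to at most $1/N$.

Now use $\prod_i(1+D_i)\le1/W_0(e,h)$ and $|h-u_{i,h}|\le2$. This gives
$$\frac1m\sum_i\Big\{\langle s_{i,e,h},\mu_h-u_{i,h}\rangle-\tfrac13\|s_{i,e,h}\|^2\Big\}\le C\lambda_e/m .$$
For tests, the claim follows at once. For predictors, substitute
$$2\langle e-u,\mu_h-u\rangle=\|e-u\|^2+\|\mu_h-u\|^2-\|e-\mu_h\|^2$$
and apply Jensen's inequality. ∎

**Lemma 3.** *With pilot instruments and with probability $1-O(1/N)$,*
$$\max_{h\in\mathcal H_N}|P_n[(\hat w-\pi_0)\Delta_h]|=\begin{cases}\widetilde O(K_\pi/\sqrt{Nm}),&\alpha\ge1/2,\\ \widetilde O(K_\mu^{-\alpha-\gamma}),&\alpha<1/2,\ K_\mu>K_\pi.\end{cases}$$

*Proof.* Condition on the pilot and recall that $n\ge m$. Combine Lemma 2 with Bernstein's inequality and a union bound weighted by $W_0$. With the stated probability, for all tests $e$ and all $h\in\mathcal H_N$,
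$$P_n[e\Delta_h]\le2\|e\|^2+C\lambda_e/m,\qquad\|\Delta_h\|_n^2\le2\|\Delta_h\|^2+C\log N/N.\tag{A.5}$$

Clipping a number $x$ to $[-1,1]$ changes it by at most $x^2$. The set $\mathcal L_j$ is symmetric, and its tests have $\lambda_e=\widetilde O(K_j)$. Thus every $\chi\in\mathcal L_j$ satisfies
$$|P_n[\chi\Delta_h]|\lesssim\eta_j(\|\chi\|^2+\|\chi\|_n^2)+\widetilde O\{K_j/(\eta_jm)\}.$$
If both norms of $\chi$ are $\widetilde O(\delta_j)$, this is $\widetilde O(K_j^{1/2-\alpha}/\sqrt m)$.

Let $f_j,f_j'\in\mathcal F_j$ be nearest to $\hat w$ and $\pi_0$. For $j_*\le J$,
$$\hat w-\pi_0=(f_0-f_0')+\sum_{j=1}^{j_*}\{(f_j-f_{j-1})-(f_j'-f_{j-1}')\}+\text{remainder},$$
where the remainder is at most $2\delta_{j_*}$ in sup norm. Both norms of $f_0-f_0'$ are $\widetilde O(\delta_0)$ by Lemma 1. Each later difference has sup norm at most $3\delta_j$. Therefore
$$|P_n[(\hat w-\pi_0)\Delta_h]|\le\widetilde O\Big(m^{-1/2}\max_{j\le j_*}K_j^{1/2-\alpha}\Big)+2\delta_{j_*}\|\Delta_h\|_n .$$

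If $\alpha\ge1/2$, take $j_*=J$ and use $K_\pi^{-\alpha}=\sqrt{K_\pi/N}$. Otherwise, take the first $j_*$ with $K_{j_*}\ge K_\mu$. Lemma 2 and (A.5) give $\|\Delta_h\|_n=\widetilde O(K_\mu^{-\gamma})$, which is trivial when $\gamma=0$. Since $\sqrt{K_\mu/m}=K_\mu^{-\gamma}$, the result follows. ∎

### A.3 Proof of Theorem 1

All terms are bounded, so the exceptional events of the lemmas contribute $O(1/N)$. Given $\mathcal D$, the first term of (A.3) is an average of independent, centered, bounded variables. Its maximum over $\mathcal H_N$ has mean $\widetilde O(N^{-1/2})$. By (A.1), the same holds for the second term of (A.3) and, for the choices of $\xi$ below, the last term of (A.4).

By Lemma 1, $\pi_0$ is feasible in Algorithm 1. Hence
$$\max_\Xi|B(\hat w,\xi)|\le\max_\Xi|B(\pi_0,\xi)|+1/N.\tag{A.6}$$

For pilot instruments, the right side has mean $\widetilde O(N^{-1/2})$. Take $\xi=\tilde\mu_h$ in (A.4) and apply Lemma 3. This gives regimes (iii) and (iv).

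For blind instruments, $\log|\Xi|=\widetilde O(K_\pi)$. Splitting the entropy integral at $K_\pi^{-\gamma}$ gives $\mathcal I(1)=\widetilde O(1+K_\pi^{1/2-\gamma})$, which bounds (A.6) through (A.1). Take $\xi$ nearest to $\mu_h$. The middle term of (A.4) is then
$$\lesssim\epsilon_NK_\pi^{-\gamma}=\widetilde O(N^{-1/2}K_\pi^{1/2-\gamma}).$$
This gives regimes (i) and (ii). ∎

### A.4 Proofs of Theorem 2 and Corollary 1

*Step 1: the uniform bound.* By Jensen's inequality, $\{\mu_h\}$ inherits the covering bound of $\mathcal H$. So does $\{\tilde\mu_h\}$, up to constants that do not depend on the pilot. Indeed, $\tilde\mu(z)\in C_t$ is arbitrarily close to the mean of $(h(y,t))_h$ under some law for $y$.

Let $\mathcal G=\mathcal M$ in case (a) and $\mathcal G=\{\mu_h:h\in\mathcal H\}$ in case (b). Both classes have finite entropy integrals. By the bounds in Section A.3, the middle term of (A.4) is $o(N^{-1/2})$ in mean, uniformly over $\mathcal H_N$. Hoeffding's inequality, conditional on $\mathcal D$, gives
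$$E\max_{\mathcal H_N}|P_n[(\hat w-\pi_0)(h-\mu_h)]|\lesssim\epsilon_N\sqrt{\log N/N}+1/N=o(N^{-1/2}).\tag{A.7}$$
The maximal inequalities and (A.6) bound every remaining term of (A.3)–(A.4) by $O(N^{-1/2})$ in mean. This proves the first assertion.

*Step 2: the imbalance is negligible.* Now fix $P$ and an integer $k$. Let $\{\bar\phi_l\}$ be an orthonormal basis of the span of $\phi_1,\dots,\phi_k$, and let $\mathsf P_k$ be the projection onto that span. Put
$$v=-\sum_lB(\pi_0,\bar\phi_l)\bar\phi_l .$$
Its coefficients are $O_P(N^{-1/2})$. By Lemma 1, $\pi_0+v$ is feasible with probability tending to one. The uniform law of large numbers gives, uniformly on $\mathcal G$,
$$B(\pi_0+v,\xi)=B(\pi_0,\xi-\mathsf P_k\xi)+o_P(N^{-1/2}).$$

By the U-statistic central limit theorem and (A.2), $\sqrt nB(\pi_0,\xi-\mathsf P_k\xi)$ converges weakly to a Gaussian process on $\mathcal G$. Its increments have standard deviation $\lesssim\|\xi-\xi'\|$. Its largest standard deviation is $\lesssim\sup_{\mathcal G}\|\xi-\mathsf P_k\xi\|$, which tends to zero as $k\to\infty$ because $\mathcal G$ is totally bounded. By Dudley's entropy bound, its expected absolute supremum also tends to zero.

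In case (a), $\Xi\subset\mathcal G$. Letting $N\to\infty$ and then $k\to\infty$, the optimality of $\hat w$ gives
$$\max_\Xi|B(\hat w,\xi)|=o_P(N^{-1/2}).\tag{A.8}$$

In case (b), finitely many $\phi_l$ approximate $\mathcal G$ in $L_2(P)$ to any given accuracy. Lemma 2 and (A.5) therefore give $\max_h(\|\Delta_h\|+\|\Delta_h\|_n)=o_P(1)$. By (A.2),
$$B(\pi_0+v,\Delta_h)=B(\pi_0,\Delta_h)+P_n[v\Delta_h]=o_P(N^{-1/2})$$
uniformly in $h$. Since $\tilde\mu_h=\mu_h-\Delta_h$, (A.8) holds here too.

*Step 3: the expansion.* By (A.8), Step 1 and (A.2), all three terms of (A.4) are uniformly $o_P(N^{-1/2})$. For fixed $h$, $U_n\mu_h-\theta_h$ differs from its Hájek projection by $O_P(1/n)$. Both processes, scaled by $\sqrt n$, are asymptotically equicontinuous, so the difference is uniformly $o_P(N^{-1/2})$.

With (A.3) and (A.7), this gives $\hat\theta_h-\theta_h=P_n\psi_h+o_P(N^{-1/2})$ uniformly on $\mathcal H_N$. The class $\{\psi_h\}$ is Donsker and $\|\psi_h-\psi_{h'}\|\lesssim\|h-h'\|$, so the expansion extends to $\mathcal H$. Since $m=o(N)$, we may replace $P_n$ by the full-sample mean. This proves (4.1).

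The remainder in (4.1) is linear in $h$ and continuous under bounded pointwise limits. Hence (4.1) holds on $\bar{\mathcal H}$, and the corresponding influence functions remain Donsker. Uniform convergence and separation give $\hat\beta\to_P\beta^*$. Equicontinuity then gives
$$o_P(N^{-1/2})=\Sigma_0(\hat\beta-\beta^*)+o_P(|\hat\beta-\beta^*|)+N^{-1}\textstyle\sum_i\psi_{h(\cdot;\beta^*)}(Z_i,Y_i),$$
which proves Corollary 1. ∎

### A.5 Proof of Theorem 3

Under $P_0$, let $T,X,Y$ be independent, with $Y$ a fair sign. The two laws with densities $1\pm ty/(2\sqrt N)$ relative to $P_0$ lie in $\mathcal P$ for large $N$. Le Cam's two-point argument gives the $N^{-1/2}$ term.

For the other term, round up the maximizing $K$ in Table 1. Then $K_\pi\le K\le N$.

*Step 1: the alternatives.* Fix a smooth nonzero $\varphi$ supported in $[1/4,3/4]$, with $|\varphi|\le1$ and $\int\varphi=0$. We use functions $\sigma(x)$ with $|\sigma|\le1$, $\int\sigma=0$ and $\int\sigma^2=\int\varphi^2$. For $0<a,b\le1/10$, define
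$$dP_\sigma/dP_0=1+(at+by)\sigma(x).$$
The marginals of $T$ and $X$ are unchanged, and
$$\pi_0=\frac1{1+at\sigma},\qquad\mu_h=\frac{bt\sigma}{1+at\sigma},\qquad\theta(P_\sigma)=-ab\,P_\otimes\frac{t^2\sigma^2}{1+at\sigma}\le-\delta_*,\tag{A.9}$$
where $\delta_*=\frac12ab\,ET^2\int\varphi^2$. Also $\theta(P_0)=0$.

Let $\ell=\lceil3\log_2N\rceil$, $u_0=x_1$ and $u_{j+1}=2\min(u_j,1-u_j)$. The bits $1(u_j>1/2)$, $j<\ell$, give distinct labels to the $2^\ell$ dyadic cells of $[0,1]$. The function $u_\ell$ maps each cell affinely onto $[0,1]$.

Identify the labels with the field $\mathbb F_{2^\ell}$, and draw a uniformly random polynomial of degree less than $K$. Let $\iota(x)$ be the first bit of its value at the label of $x$, and put
$$\sigma(x)=\{2\iota(x)-1\}\varphi(u_\ell).$$
By polynomial interpolation, the signs in any $K$ distinct cells are independent and fair. Write $\bar P$ and $\bar E$ for the joint law of $\sigma$ and a sample from $P_\sigma$, and its expectation.

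*Step 2: the alternatives lie in $\mathcal P$.* A ReLU network computes all $u_j$ in $O(\ell)$ layers. If $\varphi(u_\ell)\ne0$, then $|u_j-1/2|\ge2^{-\ell-2}$ for $j<\ell$. The label bits then equal $\min\{1,2^{\ell+2}(u_j-1/2)_+\}$, which takes $O(\ell)$ further layers by repeated doubling.

Each output bit of a field multiplication is a bilinear form over $\mathbb F_2$. Multiplication thus has Boolean circuits of size $O(\ell^3)$ and depth $O(\log\ell)$. A balanced tree evaluates the polynomial with $O(K)$ field operations in $O(\log K)$ rounds. The gates NOT and AND are computed by $1-u$ and $(u+u'-1)_+$, which preserve $[0,1]$. Carrying values between layers multiplies the size by at most the depth.

We obtain a network of depth $O(\log N\log\log N)$ with $O(K\log^5N)$ bounded parameters. It outputs $(t,u_\ell,\tilde\iota)$, where $\tilde\iota\in[0,1]$ equals $\iota$ whenever $\varphi(u_\ell)\ne0$.

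By (A.9), $\pi_0$ and $\mu_h$ are smooth functions of these three outputs, with derivative bounds independent of $a$ and $b$. For any fixed $\kappa$ and all large $S$, such functions can be approximated within $S^{-\kappa}$ using $O(\log S)$ layers and $S/2$ bounded parameters (Schmidt-Hieber, 2020, Theorem 5).

The inequalities defining $\mathcal A^\alpha$ and $\mathcal A^\gamma$ therefore hold for $S\ge S_1:=CK\log^5N$. The depth limit is met because $S\ge K_\pi$. For $S<S_1$, the constants $1$ and $0$ approximate within $2a$ and $2b$. So it suffices to take
$$a=\tfrac1{10}\min\{S_1^{-\alpha},\sqrt{K/N}\},\qquad b=\tfrac1{10}\min\{S_1^{-\gamma},\sqrt{K/m}\}.$$
Up to logarithms, $\delta_*$ is now the supremum in the definition of $r(N,m)$.

*Step 3: a few outcomes cannot detect the alternative.* Let $\Omega$ be the event that the $X_i$ occupy distinct cells, so $P_0(\Omega)\ge1-1/N$. Let $F$ be a statistic with $|F|\le1$ that vanishes off $\Omega$. Suppose that it can be computed from all $Z_i$ and at most $m'=m+2q$ sequentially chosen outcomes. We claim that
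$$|\bar EF-E_0F|\le e^{-K/3}.\tag{A.10}$$

For complex $\lambda$, define the polynomial
$$G(\lambda)=E_\sigma E_0\Big[F\prod_{i=1}^N\{1+\lambda(aT_i+bY_i)\sigma(X_i)\}\Big],$$
where $E_\sigma$ averages over the prior. Then $G(0)=E_0F$ and $G(1)=\bar EF$. By $K$-wise independence, the coefficients of $\lambda,\dots,\lambda^K$ vanish.

For $|\lambda|=2$, write the $i$th factor as $\{1+\lambda aT_i\sigma(X_i)\}(1+\nu_iY_i)$. Here $\nu_i$ does not depend on the outcomes, and $|\nu_i|\le4b$. Under $P_0$, the unrevealed outcomes remain independent fair signs, so their factors $1+\nu_iY_i$ average to one.

Each newly revealed outcome is also a fair sign, so $|1+\nu_iY_i|$ has conditional mean at most $(1+16b^2)^{1/2}$. Since $ET=0$, the mean of $|1+\lambda aT_i\sigma(X_i)|$ is at most $(1+4a^2)^{1/2}$. Hence, for $K\ge2q$,
$$|G(\lambda)|\le\exp(2Na^2+8m'b^2)\le e^{K/5}.$$
The maximum modulus principle, applied to $\{G(\lambda)-G(0)\}/\lambda^{K+1}$, gives $|G(1)-G(0)|\le2^{-K}e^{K/5}$. This proves (A.10).

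*Step 4: the estimation error.* Given $\mathcal D$, the estimator is a multilinear polynomial of degree at most $q$ in the unrevealed signs. Put $V=E_0[\hat\theta^2\mid\mathcal D]$. Bonami's inequality states that $E_0[\hat\theta^4\mid\mathcal D]\le9^qV^2$ (O'Donnell, 2014, Section 9.1). The Paley–Zygmund inequality then gives
$$P_0(|\hat\theta|\ge\sqrt V/2\mid\mathcal D)\ge9^{-q}/2 .$$
If $P_0(V>\delta_*^2/36)\ge1/4$, the error under $P_0$ is at least $\delta_*/12$ with probability at least $9^{-q}/8$, and we are done.

Otherwise, let $A=\Omega\cap\{V\le\delta_*^2/36\}$. By (A.10), $\bar P(A)\ge1/2$ for large $N$. Expand $\hat\theta^2$ into at most $(N+1)^{2q}$ monomials in the unrevealed signs. Each coefficient is determined by $\mathcal D$ and has absolute value at most $V$. Apply (A.10) to each term multiplied by $1_A$:
$$\bar E[1_A\hat\theta^2]\le\frac{\delta_*^2}{36}\{1+(N+1)^{2q}e^{-K/3}\}\le\frac{\delta_*^2}{18}.$$
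By Markov's inequality, $\bar P(|\hat\theta|<\delta_*/2)\ge1/2-2/9>1/4$. On that event the error exceeds $\delta_*/2$, by (A.9). Some $P_\sigma$ therefore satisfies the theorem. ∎

### A.6 Proof of Theorem 4

We use (A.9) with a different prior. Put
$$R=\lceil(8N)^{1/d}\rceil,\qquad K=\big\lceil N^{2(d-2\alpha)/\{d(4\alpha+1)\}}\big\rceil .$$
Draw $k$ uniformly from the primitive vectors in $\{1,\dots,R\}^d$. There are at least $R^d/2\ge4N$ of them, since $\sum_{p\text{ prime}}p^{-2}<1/2$.

Let $\Phi$ be one-periodic, with $\Phi(u)=\sum_{j=1}^K\varepsilon_j\varphi(Ku-j+1)$ on $[0,1]$ for independent fair signs $\varepsilon_j$. Set
$$\sigma(x)=\Phi(k^\top x),\qquad a=c(KR)^{-\alpha},\qquad b=c(KR)^{-\gamma}.$$
Along the index, the $j$th derivatives of $\pi_0-1$ and $\mu_h$ are $O\{a(KR)^j\}$ and $O\{b(KR)^j\}$. For small $c$, the laws therefore lie in $\mathcal P$. Also $Na^2\le\sqrt K$, and $ab$ has the order claimed in the theorem.

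Let $\rho=\int\sigma\sigma'$ for two independent draws. Distinct primitive vectors with positive entries are linearly independent, so $\rho=0$ unless $k=k'$. When $k=k'$, $\rho$ is $\int\varphi^2$ times a mean of $K$ independent signs. Thus
$$E\big[1(\rho\ne0)e^{Na^2|\rho|}\big]\le\frac{2e^{1/2}}{4N}\le\frac1N .$$

Put $\Lambda_\sigma=\prod_i\{1+aT_i\sigma(X_i)\}$ and
$$Q_i=E_\sigma\Big[\Lambda_\sigma\frac{b\sigma(X_i)}{1+aT_i\sigma(X_i)}\Big].$$
Then
$$E_0(E_\sigma\Lambda_\sigma-1)^2=E(1+a^2\rho)^N-1\le\frac1N,\qquad E_0Q_i^2=E[b^2\rho(1+a^2\rho)^{N-1}]\le\frac1N .$$

Write $\hat\theta=w_0+\sum_iw_iY_i$, with coefficients determined by $\mathcal D$. Let $A=\{w_0^2+\sum_iw_i^2\le\delta_*^2/36\}$. As in Step 4 above, we are done unless $P_0(A)>3/4$.

In that case, the first bound gives $\bar P(A)\ge1/2$ for large $N$. The second bound and the Cauchy–Schwarz inequality give
$$|\bar E[1_A\hat\theta]|\le\frac{\delta_*}6\Big\{1+\Big(\sum_iE_0Q_i^2\Big)^{1/2}\Big\}\le\frac{\delta_*}3 .$$
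Consequently, $\bar E|\hat\theta-\theta|\ge\bar E[1_A(\hat\theta-\theta)]\ge\delta_*/2-\delta_*/3=\delta_*/6$. ∎
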